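\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{assA}{Assumption A1 (Smooth noise)}
\newtheorem*{assB}{Assumption A2 (Strongly log-concave noise)}
\newtheorem*{assC}{Assumption B1 (Arbitrary data distribution)}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\Cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\dv{\mathrm{div}}
\def\TV{\mathrm{TV}}
\def\half{\tfrac{1}{2}}

\title{Additive Models under Log Loss:\\ An Exact Regret Inequality and the
Betke--Weil Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction under log loss with a model that is a sum of $d$ component
classes, when the inputs may depend on one another in any way. For Gaussian
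noise and a fixed design, we prove that the minimax regret of the sum is at most
the sum of the minimax regrets. The inequality holds with constant one, for
every design and for arbitrary component classes, which may be nonconvex or
penalized. Orthogonal components give equality, so they are exactly the worst
case. The proof rests on a comparison theorem: among noise densities with a
given bound on their log-curvature, the Gaussian has the largest regret, for
every class at once. As consequences, we show that orthogonal designs maximize
the probability of exact recovery under any discrete product prior, and we find
the leading constant of the worst-case regret in additive isotonic regression.
For convex classes, the regret expands in intrinsic volumes, and we show that
the inequality holds term by term. Its top-degree terms give the reverse
Alexandrov--Fenchel inequality conjectured by Betke and Weil in 1991. Finally,
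we determine the distribution-free minimax rate of additive logistic regression
with total variation constraints, for all $n$ and $d$.
\end{abstract}

\section{Introduction}

Many models in statistical learning are sums of simpler ones, and one would like
the cost of learning the sum to be no more than the total cost of learning its
parts. Given inputs $X^i=(X^i_1,\ldots,X^i_d)$, $i=1,\ldots,n$, and function
classes $\cF_1,\ldots,\cF_d$, an {\it additive model} describes the $i$th
response through
$$
\sum_{j=1}^d f_j(X^i_j), \qquad f_j \in \cF_j, \;\; j=1,\ldots,d.
$$
On the design, the $j$th class is the set
$A_j=\{(f(X^1_j),\ldots,f(X^n_j)) : f\in\cF_j\} \subseteq \R^n$, and the model
is the Minkowski sum $A_1+\cdots+A_d$. The shape of $A_j$ depends only on the
values taken by the $j$th input. Dependence between the inputs determines how
these sets are oriented relative to one another. We ask whether such dependence
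can make prediction harder than it is for orthogonal components.

Sharp results for growing $d$ have usually restricted the dependence.
\citet{raskutti2012} assume independent inputs, and ask how the optimal rates
change without this assumption. \citet{sadhanala2019} obtain rates linear in $d$
for total variation classes, under independence or an incoherence condition.
\citet{ferrere2026} allow dependent designs, subject to bounds on the joint
density that are uniform in $d$. For kernel classes, Gaussian process priors
remove the need for conditions of this kind \citep{suzuki2012}. We work with log
loss, where the question turns out to have an exact answer for all classes. We
first review this setting and what is known in it, and then describe our result.

\subsection{Review: log loss and the Wills functional}

A forecaster sees the design, and then predicts the responses $y^1,\ldots,y^n$
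one at a time, issuing a density for each. A strategy is thus a joint density
$q$ on $\R^n$, and its total loss is $-\log q(y)$. Write $\phi$ for the standard
Gaussian density on $\R^n$. By the theorem of \citet{shtarkov1987}, the minimax
regret against a nonempty set $A \subseteq \R^n$ of mean vectors is
\begin{equation}
\label{eq:regret}
\cR(A) = \inf_q \, \sup_{y\in\R^n} \, \sup_{a\in A} \,
\log\frac{\phi(y-a)}{q(y)} = \log \int_{\R^n} \sup_{a\in A} \phi(y-a)\,dy.
\end{equation}
This is also the model complexity used in minimum description length inference
\citep{grunwald2007}. \citet{mourtada2023} identifies $e^{\cR(A)}$ with the
{\it Wills functional} of $A/\sqrt{2\pi}$, a classical object in convex geometry
\citep{hadwiger1975,vitale1996}. He proves that $\cR$ cannot increase under a
contraction, and characterizes it up to absolute constants through covering
numbers and local Gaussian widths.

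\subsection{The limitations of existing bounds}

The map $(a_1,\ldots,a_d)\mapsto\sum_j a_j$ is $\sqrt d$-Lipschitz, so the
contraction principle gives
\begin{equation}
\label{eq:old}
\cR(A_1+\cdots+A_d) \leq \sum_{j=1}^d \cR(\sqrt d\, A_j).
\end{equation}
This loses a power of $d$. For bounded monotone components, each $\cR(A_j)$ is
at most of order $n^{1/3}$, while \eqref{eq:old} gives $d^{4/3}n^{1/3}$.
Covering the components separately and using the triangle inequality incurs the
same loss.

Lossless inequalities are known in special settings. For Gaussian process
models the regret is governed by a log determinant \citep{kakade2005}, and
$\det(I+K_1+K_2)\leq\det(I+K_1)\det(I+K_2)$ for positive semidefinite $K_1,K_2$.
The mutual information across a Gaussian channel is subadditive over sums of
{\it independent} signals \citep{kaimanovich1983,madiman2008}. The latter fact
does not apply to \eqref{eq:regret}, where the best components are chosen
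jointly, after $y$ is seen.

For convex sets, the question meets an open problem in geometry.
\citet{betke1991} conjectured that compact convex sets
$A_1,\ldots,A_d\subseteq\R^n$ satisfy
\begin{equation}
\label{eq:bw}
\binom{n}{r_1,\ldots,r_d} V(A_1[r_1],\ldots,A_d[r_d]) \leq
\prod_{j=1}^d V_{r_j}(A_j), \qquad r_1+\cdots+r_d=n.
\end{equation}
Here $V$ is the mixed volume, with $A_j$ repeated $r_j$ times, and $V_r$ is the
$r$th intrinsic volume. As Section \ref{sec:mixed} explains, \eqref{eq:bw}
compares the top-degree terms of $e^{\cR(A_1+\cdots+A_d)}$ with the
corresponding terms of $\prod_j e^{\cR(A_j)}$. Betke and Weil proved the planar
case, and \citet{boroczky2020} proved the case $(r_1,r_2)=(1,n-1)$. Further
cases are known in which most of the sets are zonoids
\citep{hug2011,boroczky2022}. To our knowledge, the general case has remained
open.

\subsection{An exact regret inequality}

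Our main result is that, for all nonempty sets $A_1,\ldots,A_d \subseteq \R^n$,
\begin{equation}
\label{eq:main}
\cR(A_1+\cdots+A_d) \leq \cR(A_1)+\cdots+\cR(A_d).
\end{equation}
Equality holds when the sets lie in orthogonal subspaces.

The idea is to treat one component as part of the noise. Fitting $A_1$ to the
partial residual $y-a_2$ yields the profile likelihood $g(y-a_2)$, where
$g(x)=\sup_{a\in A_1}\phi(x-a)$. After normalization, this is a location model
for $a_2$ with noise density $g$. Whatever $A_1$ is, $-\log g$ has curvature at
most one in every direction. We show that no such noise density has larger
regret than the Gaussian.

\subsection{A motivating example}

Let $n=1$ and $A_1=\cdots=A_d=\{-\epsilon,\epsilon\}$, so that the components
are perfectly dependent. Put $\tau=\mathbb{P}(|Z|\leq\epsilon)$ for
$Z\sim N(0,1)$. The sum consists of $d+1$ points with spacing $2\epsilon$, and
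\eqref{eq:main} reads $1+d\tau\leq(1+\tau)^d$.

The same example shows that \eqref{eq:main} is special to worst-case regret. The
minimax squared error of one component is at most $\epsilon^2$, whereas that of
the sum is $(1+o(1))d^2\epsilon^2$ as $\epsilon\to0$. For the minimax
Kullback--Leibler redundancy, the corresponding values are $\epsilon^2/2$ and
$(1+o(1))d^2\epsilon^2/2$. Both quantities violate subadditivity by a factor of
$d$.

\subsection{Summary of contributions}

The paper is organized as follows, with the longer proofs in the appendix.

\begin{itemize}
\item In Section \ref{sec:basic}, we extend \eqref{eq:regret} to penalties and
  general noise, and collect some standard facts.

\item In Section \ref{sec:bounds}, we establish \eqref{eq:main} for arbitrary
  penalties, together with the comparison theorem behind it. We deduce an exact
  bound for recovering a superposition of signals. We also show that the
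  worst-case regret of additive isotonic regression, with components in $[0,c]$,
  is $(3/2+o(1))\,d\,(c^2n)^{1/3}$ for $d\leq\sqrt n/2$.

\item In Section \ref{sec:mixed}, we refine \eqref{eq:main} term by term for
  convex sets, and obtain \eqref{eq:bw}.

\item In Section \ref{sec:logistic}, we turn to binary responses and random
  inputs. For components whose $k$th derivatives have bounded variation, the
  minimax excess log loss over all data distributions is of order
  $\min\{1,\,d\,n^{-(2k+2)/(2k+3)}\}$.
\end{itemize}

\section{Basic properties}
\label{sec:basic}

Throughout, $\|\cdot\|$ is the Euclidean norm, $Z$ is a standard Gaussian
vector, and sets are nonempty.

\subsection{Penalties and general noise}

A {\it penalty} is any function $P:\R^n\to\R\cup\{\infty\}$ that is finite
somewhere. For a continuous, positive probability density $g$ on $\R^n$, let
$$
\cR_g(P)=\log\int_{\R^n}\sup_{a\in\R^n} e^{-P(a)}g(y-a)\,dy.
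$$
The integrand is lower semicontinuous, hence measurable. This is the minimax
regret against the penalized loss $-\log g(y-a)+P(a)$. When it is finite, the
optimal strategy is the normalized integrand. We omit the subscript when
$g=\phi$, and we identify a set with the penalty that is $0$ on it and $\infty$
elsewhere. The penalty of an additive model is the infimal convolution
$$
(P_1\,\square\cdots\square\,P_d)(a)=
\inf\bigg\{\sum_{j=1}^d P_j(a_j) : \sum_{j=1}^d a_j=a\bigg\},
$$
which for sets is the Minkowski sum.

\subsection{Elementary rules}

\begin{lemma}[\textbf{Rules for the Gaussian regret}]
\label{lem:rules}
The following hold.
\begin{itemize}
\item[(a)] $\cR$ is monotone under inclusion, and invariant under isometries,
  including those between spaces of different dimensions. Also,
  $e^{\cR(A\cup B)}\leq e^{\cR(A)}+e^{\cR(B)}$.
\item[(b)] If $A_1,\ldots,A_d$ lie in mutually orthogonal subspaces, then
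  $\cR(\sum_j A_j)=\sum_j\cR(A_j)$.
\item[(c)] If $\Pi$ is an orthogonal projection, then $\cR(\Pi A)\leq\cR(A)$.
\item[(d)] If $\|a-a_0\|\leq\rho$ for all $a\in A$, then
  $\cR(A)\leq\E\sup_{a\in A}Z^T(a-a_0)+\rho^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from \eqref{eq:regret}, since $\phi$ is rotation
invariant and factors over orthogonal subspaces. For (c), integrate first over
the kernel of $\Pi$, and move the supremum outside that integral. For (d), write
$$
e^{\cR(A)}=\E\sup_{a\in A}\exp\big(Z^T(a-a_0)-\half\|a-a_0\|^2\big).
$$
Drop the quadratic term, and apply Gaussian concentration to the
$\rho$-Lipschitz function $z\mapsto\sup_{a\in A}z^T(a-a_0)$.
\end{proof}

\subsection{Intrinsic volume representation}

For a compact convex set $A\subseteq\R^n$, the formula of \citet{hadwiger1975}
reads
\begin{equation}
\label{eq:hadwiger}
e^{\cR(A)}=\sum_{r=0}^n(2\pi)^{-r/2}V_r(A).
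\end{equation}
For example, a segment of length $\ell$ has $e^{\cR}=1+\ell/\sqrt{2\pi}$. If $A$
is a polytope, then $V_r(A)=\sum_F\gamma(F)v(F)$, summed over its
$r$-dimensional faces. Here $v(F)$ is the $r$-dimensional volume of $F$. The
{\it external angle} $\gamma(F)$ is the standard Gaussian measure of the normal
cone at $F$, within the subspace orthogonal to $F$. By Fubini's theorem, the
responses $y$ whose least squares fit lies in the relative interior of $F$
contribute exactly $(2\pi)^{-r/2}\gamma(F)v(F)$ to the integral in
\eqref{eq:regret}. Thus \eqref{eq:hadwiger} sorts the responses by the degrees
of freedom of their fit. See \citet{schneider2014} for background.

\section{Regret bounds}
\label{sec:bounds}

\subsection{Regret bounds for Gaussian noise}

Our main theorem needs no assumption on the design or on the form of the
penalties. It is proved in Appendix \ref{app:main}.

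\begin{theorem}
\label{thm:main}
Let $P_1,\ldots,P_d$ be penalties on $\R^n$ with $\cR(P_j)<\infty$ for each $j$.
Then
$$
\cR(P_1\,\square\cdots\square\,P_d)\leq\sum_{j=1}^d\cR(P_j).
$$
In particular, \eqref{eq:main} holds for all sets $A_1,\ldots,A_d\subseteq\R^n$.
\end{theorem}

\begin{remark}[\textbf{Least favorable designs}]
Suppose each input takes $N$ levels, each level equally often, and every
$f\in\cF_j$ sums to zero over the levels. Then $\cR(A_j)$ is the same for all
such designs. If every pair of inputs takes each pair of levels equally often
(an orthogonal array of strength two), the sets $A_j$ are orthogonal. By Lemma
\ref{lem:rules}(b) and Theorem \ref{thm:main}, any such array maximizes the
regret among these designs, in finite samples and for all classes $\cF_j$.
\end{remark}

\begin{remark}[\textbf{Special cases}]
For $P_j(a)=\half a^TK_j^{-1}a$ we have $\cR(P_j)=\half\log\det(I+K_j)$, and the
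theorem is the determinant inequality quoted earlier. For finite sets scaled up
without bound, it becomes the counting bound $|A_1+A_2|\leq|A_1||A_2|$.
\end{remark}

Because the constant is one, the theorem can be applied to probabilities.

\begin{corollary}
\label{cor:demix}
Let $\theta_1,\ldots,\theta_d$ be discrete random vectors in $\R^n$, independent
of one another and of $Z$. Let $s_j$ be the largest probability with which
$\theta_j$ can be recovered exactly from $\theta_j+Z$. Then no procedure recovers
$(\theta_1,\ldots,\theta_d)$ from $\sum_j\theta_j+Z$ with probability greater
than $\prod_j s_j$.
\end{corollary}

\begin{proof}
Let $P_j(a)=-\log\mathbb{P}(\theta_j=a)$. The maximum a posteriori rule is
optimal. Its success probability is $e^{\cR(P_j)}$ in the $j$th problem, and
$e^{\cR(P_1\square\cdots\square P_d)}$ in the joint problem.
\end{proof}

For instance, take Gaussian linear regression with $d\leq n$ independent
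discrete coefficients. Among design matrices with given column norms, those with
orthogonal columns maximize the probability of exact recovery, for every such
prior and at every noise level.

\subsection{Regret bounds for non-Gaussian noise}

Let $g=e^{-U}$ be a probability density, with $U:\R^n\to\R$. The coordinates of
the noise need not be independent. We consider two conditions.

\begin{assA}
For some $L>0$, the function $\frac L2\|x\|^2-U(x)$ is convex.
\end{assA}

\begin{assB}
For some $m>0$, the function $U(x)-\frac m2\|x\|^2$ is convex.
\end{assB}

Assumption A1 allows $U$ to be nonconvex and nondifferentiable. This is what
lets us apply it to the profile likelihood of an arbitrary class. The next
result is proved in Appendix \ref{app:compare}.

\begin{theorem}
\label{thm:compare}
Let $P$ be a penalty, and write $P^{(t)}(a)=P(a/t)$, so that $A^{(t)}=tA$ for a
set $A$. Under A1, we have $\cR_g(P)\leq\cR(P^{(\sqrt L)})$. Under A2, we have
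$\cR_g(P)\geq\cR(P^{(\sqrt m)})$.
\end{theorem}

\begin{remark}[\textbf{Relationship to Gaussian comparison inequalities}]
The proof rotates between two independent problems and smooths the maximum. Both
devices come from proofs of the Sudakov--Fernique inequality, e.g.,
\citet{chatterjee2005}. The contraction principle of \citet{mourtada2023} is a
result of the same family, which compares two sets under the same Gaussian
noise. Theorem \ref{thm:compare} keeps the set and changes the noise.
\end{remark}

\begin{corollary}
\label{cor:noise}
Under A1 and A2, all sets $A_1,\ldots,A_d\subseteq\R^n$ satisfy
$$
\cR_g(A_1+\cdots+A_d)\leq\lceil L/m\rceil\sum_{j=1}^d\cR_g(A_j).
$$
\end{corollary}

\begin{proof}
Let $\ell=\lceil L/m\rceil$, so that A1 holds with $\ell m$ in place of $L$. For
any set $B$, the set $\sqrt\ell B$ is isometric to the diagonal of $B^\ell$, so
$\cR(\sqrt\ell B)\leq\ell\,\cR(B)$ by Lemma \ref{lem:rules}(a), (b). Theorems
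\ref{thm:main} and \ref{thm:compare} now give
$\cR_g(\sum_jA_j)\leq\sum_j\cR(\sqrt{\ell m}A_j)
\leq\ell\sum_j\cR(\sqrt mA_j)\leq\ell\sum_j\cR_g(A_j)$.
\end{proof}

\subsection{A sharp constant for additive isotonic regression}

Online isotonic regression with one input was introduced by
\citet{kotlowski2016}, for bounded responses. For its additive version under
Gaussian log loss, Theorem \ref{thm:main} identifies the leading constant. The
proof is in Appendix \ref{app:iso}.

\begin{corollary}
\label{cor:iso}
Fix $c>0$, and let each $\cF_j$ be the class of nondecreasing functions from
$\R$ to $[0,c]$. For all $n,d$ and every design,
$$
\cR(A_1+\cdots+A_d)\leq\tfrac32\,d\,(c^2n)^{1/3}.
$$
As $n\to\infty$, the supremum of the left-hand side over designs is
$(\frac32+o(1))\,d\,(c^2n)^{1/3}$, uniformly over $1\leq d\leq\sqrt n/2$.
\end{corollary}

\section{Degrees of freedom and mixed volumes}
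\label{sec:mixed}

Let $A_1,\ldots,A_d\subseteq\R^n$ be compact and convex, and give the $j$th
component a radius $s_j\geq0$. By Minkowski's theorem, the $r$th intrinsic
volume of $\sum_js_jA_j$ is a homogeneous polynomial of degree $r$ in the radii.
We can therefore write \eqref{eq:hadwiger} as
\begin{equation}
\label{eq:expand}
e^{\cR(s_1A_1+\cdots+s_dA_d)}=\sum_{r_1+\cdots+r_d\leq n}
V_{r_1,\ldots,r_d}(A_1,\ldots,A_d)
\prod_{j=1}^d\Big(\frac{s_j}{\sqrt{2\pi}}\Big)^{r_j}.
\end{equation}
When $r_1+\cdots+r_d=n$, the coefficient comes from the volume of
$\sum_js_jA_j$, and it is by definition the left-hand side of \eqref{eq:bw}. For
polytopes lying in linearly independent subspaces, the term indexed by
$(r_1,\ldots,r_d)$ accounts for the responses whose fit uses $r_j$ degrees of
freedom in the $j$th component.

Theorem \ref{thm:main} bounds the polynomial \eqref{eq:expand} at each point by
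$\prod_je^{\cR(s_jA_j)}$. The next theorem, proved in Appendices
\ref{app:variation} and \ref{app:mixed}, bounds each of its coefficients.

\begin{theorem}
\label{thm:mixed}
For all compact convex sets $A_1,\ldots,A_d\subseteq\R^n$, and all nonnegative
integers $r_1,\ldots,r_d$ with sum at most $n$,
$$
V_{r_1,\ldots,r_d}(A_1,\ldots,A_d)\leq\prod_{j=1}^dV_{r_j}(A_j).
$$
In particular, the Betke--Weil inequality \eqref{eq:bw} holds in every
dimension.
\end{theorem}

\begin{remark}[\textbf{Equality}]
Sets in mutually orthogonal subspaces give equality, by Lemma
\ref{lem:rules}(b). We do not characterize all cases of equality.
\end{remark}

\section{Additive logistic regression}
\label{sec:logistic}

\subsection{Error bounds}

We now consider binary responses, with inputs that are not known in advance.

\begin{assC}
The training pairs $(X^i,Y^i)$, $i=1,\ldots,n$, and the test pair $(X,Y)$ are
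i.i.d.\ from a distribution $Q$ on $[0,1]^d\times\{-1,1\}$.
\end{assC}

The inputs need not have a density, and the model need not be well specified.
Let $\sigma(t)=1/(1+e^{-t})$. An estimator maps the training data to conditional
probabilities $\hat p(y\,|\,x)$, which need not belong to the model. Its excess
log loss is
$$
\mathcal{E}(\hat p,Q)=\E\big[-\log\hat p(Y\,|\,X)\big]-
\inf_{f_j\in\cF_j}\E\bigg[-\log\sigma\bigg(Y\sum_{j=1}^df_j(X_j)\bigg)\bigg].
$$
To avoid questions of measurability, we take each $\cF_j$ to be a uniformly
bounded class of measurable functions, with a countable subset that is dense in
the topology of pointwise convergence. For $z\in[0,1]^{n+1}$, write
$\cF_j(z)=\{(f(z^1),\ldots,f(z^{n+1})):f\in\cF_j\}$.

Our main example is the class $\cF_k(c)$ of functions on $[0,1]$ with
$\sup|f|\leq c$ and $\TV(f^{(k)})\leq c$. Here $k\geq0$ is an integer and $\TV$
is total variation, understood pointwise when $k=0$. The case $k=0$ includes
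ensembles of decision stumps. The next theorem is proved in Appendix
\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
There is an estimator $\hat p$, depending only on the classes and on $n$, such
that for every $Q$ as in B1,
\begin{equation}
\label{eq:excess}
\mathcal{E}(\hat p,Q)\leq\frac1{n+1}\sum_{j=1}^d\,
\sup_{z\in[0,1]^{n+1}}\cR\big(\cF_j(z)/\sqrt2\big).
\end{equation}
If each $\cF_j=\cF_k(c)$ with $c\geq n^{-1/2}$, then the right-hand side is at
most $C_k\,d\,c^{2/(2k+3)}n^{-(2k+2)/(2k+3)}$, where $C_k$ depends only on $k$.
\end{theorem}

\begin{remark}[\textbf{No curvature or incoherence condition}]
Fast rates for generalized additive models are usually derived from a margin
condition on the loss and a compatibility condition on the design, as in
\citet{haris2022}. In our class the sum can be as large as $cd$, where the
curvature of the logistic loss is of order $e^{-cd}$. Theorem \ref{thm:upper}
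involves neither condition. Note that this rate would survive the loss of an
absolute constant in Theorem \ref{thm:main}, unlike Corollaries \ref{cor:demix}
and \ref{cor:iso}.
\end{remark}

\subsection{Minimax lower bounds}

The following bound is a standard application of Assouad's lemma; see Appendix
\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let each $\cF_j=\cF_k(c)$. There is a constant $c_k>0$, depending only on $k$,
such that for all $n,d\geq1$ and $c\geq n^{-1/2}$,
$$
\inf_{\hat p}\,\sup_Q\,\mathcal{E}(\hat p,Q)\geq
c_k\min\big\{1,\;d\,c^{2/(2k+3)}n^{-(2k+2)/(2k+3)}\big\}.
$$
\end{theorem}

\begin{remark}[\textbf{Optimality for every $d$}]
The estimator $\hat p=1/2$ has excess loss at most $\log2$. Hence Theorems
\ref{thm:upper} and \ref{thm:lower} determine the minimax rate jointly in $n,d,c$,
up to factors depending on $k$.
\end{remark}

\section{Discussion}

We have shown that, under Gaussian log loss, no arrangement of the components of
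an additive model has larger regret than the orthogonal one. For convex
components this is true of each term in the intrinsic volume expansion, which
proves the inequality conjectured by Betke and Weil. The comparison theorem
carries the bound over to smooth noise and to binary responses.

Two questions remain. Our regret is defined for a design that is known in
advance, and we do not know whether \eqref{eq:main} holds with constant one when
an adversary chooses each input after seeing the earlier responses. We have also
not studied computation. For convex components the optimal forecasting density
is log-concave, and evaluating it up to normalization takes one additive least
squares fit, so sampling methods are a natural place to start.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:compare}}
\label{app:compare}

\noindent{\bf Reductions.}
Replacing $g(x)$ by $t^{-n}g(x/t)$ and $P$ by $P^{(t)}$ leaves $\cR_g(P)$
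unchanged. We may therefore take $L=1$ in the first claim, and $m=1$ in the
second. The graph $\{(b,P(b)):P(b)<\infty\}$ has a countable dense subset. As
$g$ and $\phi$ are continuous, both suprema can be restricted to this subset. By
monotone convergence, it then suffices to treat a finite set $B$ with weights
$w_b=e^{-P(b)}>0$. Assume A1. We will show that, for every $p>1$,
\begin{equation}
\label{eq:softmax}
\int\bigg(\sum_{b\in B}w_b^p\,g(x-b)^p\bigg)^{1/p}dx\leq
\int\bigg(\sum_{b\in B}w_b^p\,\phi(y-b)^p\bigg)^{1/p}dy.
\end{equation}
Each integrand is within a factor $|B|^{1/p}$ of the corresponding maximum, so
the claim follows on letting $p\to\infty$.

\bigskip\noindent{\bf Rotating between the two problems.}
For $\theta\in[0,\pi/2]$, let $\alpha=\cos\theta$ and $\beta=\sin\theta$. For
$x,y\in\R^n$, define
$$
u_b=w_b\,g(x-\alpha b)\,\phi(y-\beta b),\qquad
H_\theta=\bigg(\sum_{b\in B}u_b^p\bigg)^{1/p},\qquad
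\pi_b=u_b^p/H_\theta^p.
$$
The left and right sides of \eqref{eq:softmax} are $\iint H_0$ and
$\iint H_{\pi/2}$. Write $\langle\cdot\rangle$ for the average over $b$ with
weights $\pi_b$. For vectors $v_b$ indexed by $B$, let
$$
\Cov(b,v)=\langle b^Tv\rangle-\langle b\rangle^T\langle v\rangle
=\half\sum_{b,b'}\pi_b\pi_{b'}(b-b')^T(v_b-v_{b'}).
$$

Under A1, $U$ is locally Lipschitz. So are $H=H_\theta$ and the vector field
$J=H\langle b\rangle$, as functions of $(\theta,x,y)$. For each $\theta$ and
almost every $x$, the function $U$ is differentiable at all the points
$x-\alpha b$, $b\in B$. We compute at such points. Put
$$
\xi_b=\nabla_x\log u_b=-\nabla U(x-\alpha b),\qquad
\eta_b=\nabla_y\log u_b=\beta b-y.
$$
Then $\partial_\theta\log u_b=\beta\,b^T\xi_b-\alpha\,b^T\eta_b$, which gives
$\partial_\theta H=\beta H\langle b^T\xi\rangle-\alpha H\langle b^T\eta\rangle$.
Since $\nabla_xH=H\langle\xi\rangle$ and
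$\nabla_x\pi_b=p\,\pi_b(\xi_b-\langle\xi\rangle)$, we have
$$
\dv_xJ=H\langle b\rangle^T\langle\xi\rangle+pH\,\Cov(b,\xi)
=H\langle b^T\xi\rangle+(p-1)H\,\Cov(b,\xi).
$$
The same identity holds with $y,\eta$ in place of $x,\xi$. Therefore
\begin{equation}
\label{eq:flow}
\partial_\theta H=\beta\,\dv_xJ-\alpha\,\dv_yJ+
(p-1)H\big(\alpha\,\Cov(b,\eta)-\beta\,\Cov(b,\xi)\big).
\end{equation}

\bigskip\noindent{\bf The sign of the last term.}
We have $\Cov(b,\eta)=\beta\,\Cov(b,b)$. By A1,
$(\nabla U(z)-\nabla U(z'))^T(z-z')\leq\|z-z'\|^2$ at points of
differentiability. Take $z=x-\alpha b'$ and $z'=x-\alpha b$. For $\alpha>0$ this
gives
\begin{equation}
\label{eq:monotone}
(b-b')^T(\xi_b-\xi_{b'})\leq\alpha\|b-b'\|^2.
\end{equation}
Thus $\Cov(b,\xi)\leq\alpha\,\Cov(b,b)$, and the last term in \eqref{eq:flow} is
nonnegative.

\bigskip\noindent{\bf Integrating.}
Let $\chi:\R^{2n}\to[0,1]$ be smooth, compactly supported, and equal to one near
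the origin. Set $\chi_\rho(x,y)=\chi(x/\rho,y/\rho)$. Multiply \eqref{eq:flow} by
$\chi_\rho$, integrate over $(\theta,x,y)$, and integrate the divergence terms by
parts. We have $\|J\|\leq\max_b\|b\|\sum_bu_b$ and $\iint u_b=w_b$, so
$$
\iint\chi_\rho\,(H_{\pi/2}-H_0)\geq-\frac C\rho\,\max_{b\in B}\|b\|\sum_{b\in B}w_b,
$$
where $C$ depends only on $\chi$. Letting $\rho\to\infty$ proves
\eqref{eq:softmax}, by dominated convergence.

Under A2 with $m=1$, the function $U$ is again locally Lipschitz, and
\eqref{eq:monotone} is reversed. The same steps then reverse \eqref{eq:softmax},
which proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Since $e^{\cR(P_j)}\geq e^{-P_j(a)}$ for every $a$, each $P_j$ is bounded below,
so infimal convolutions of the $P_j$ are again penalties. By induction it
suffices to take $d=2$. Define
$$
h(x)=\sup_a e^{-P_1(a)}\phi(x-a)=\phi(x)e^{\psi(x)},\qquad
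\psi(x)=\sup_a\big\{a^Tx-\half\|a\|^2-P_1(a)\big\}.
$$
The function $\psi$ is a supremum of affine functions, so it is convex. It is
finite almost everywhere because $\int h=e^{\cR(P_1)}<\infty$, and hence finite
everywhere by convexity. Thus $g=e^{-\cR(P_1)}h$ is a probability density
satisfying A1 with $L=1$. Taking the supremum over $a_1$ first, and then applying
Theorem \ref{thm:compare},
$$
e^{\cR(P_1\square P_2)}=\int\sup_{a_2}e^{-P_2(a_2)}h(y-a_2)\,dy
=e^{\cR(P_1)}e^{\cR_g(P_2)}\leq e^{\cR(P_1)}e^{\cR(P_2)}.
$$
For sets, the regret is nonnegative, so \eqref{eq:main} is trivial if some
$\cR(A_j)$ is infinite. \qed

\subsection{Proof of Corollary \ref{cor:iso}}
\label{app:iso}

Let $T_n=\{a\in\R^n:0\leq a^1\leq\cdots\leq a^n\leq1\}$. \citet{gao2001} show
that, for $1\leq r\leq n$,
\begin{equation}
\label{eq:gv}
V_r(T_n)=\frac1{r!}\sum_{\ell_1+\cdots+\ell_r\leq n}(\ell_1\cdots\ell_r)^{-1/2},
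\end{equation}
where the sum is over positive integers.

\bigskip\noindent{\bf Upper bound.}
Up to a permutation of coordinates, $A_j\subseteq cT_n$. For $s>0$, bound the
indicator of the constraint in \eqref{eq:gv} by $\exp(sn-s\sum_i\ell_i)$, and use
$\sum_{\ell\geq1}\ell^{-1/2}e^{-s\ell}\leq\sqrt{\pi/s}$. This gives
$V_r(T_n)\leq e^{sn}(\pi/s)^{r/2}/r!$ for all $r\geq0$. By \eqref{eq:hadwiger},
$\cR(cT_n)\leq sn+c/\sqrt{2s}$. At $s=\half(c/n)^{2/3}$ this equals
$\frac32(c^2n)^{1/3}$. Now apply Theorem \ref{thm:main}.

\bigskip\noindent{\bf Lower bound.}
Let $N$ be the largest prime not exceeding $\sqrt n$. By the prime number
theorem $N/\sqrt n\to1$, so $d\leq N$ for large $n$. Index $N^2$ of the samples
by $(u,v)\in\{0,\ldots,N-1\}^2$, and let their $j$th input be $u+jv\bmod N$. The
other samples are arbitrary, and we discard them by Lemma \ref{lem:rules}(c).
Each $A_j$ is then isometric to $c\sqrt N\,T_N$.

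Let $\Pi$ be the projection that removes the mean. Any two inputs take each pair
of levels exactly once, so the sets $\Pi A_j$ are mutually orthogonal. Also,
$A_j$ is contained in the orthogonal sum of $\Pi A_j$ and a segment of length
$cN$. By Lemma \ref{lem:rules},
\begin{equation}
\label{eq:isolower}
\cR\bigg(\sum_{j=1}^dA_j\bigg)\geq\sum_{j=1}^d\cR(\Pi A_j)\geq
d\Big(\cR(c\sqrt N\,T_N)-\log(1+cN)\Big).
\end{equation}
Let $r=\lfloor(cN)^{2/3}\rfloor$, so that $r=o(N)$. The sum in \eqref{eq:gv},
with $N$ in place of $n$, is at least the integral of $\prod_ix_i^{-1/2}$ over
$\{x_i\geq1,\,\sum_ix_i\leq N\}$. Substituting $x_i=(1+t_i)^2$, this integral is
at least
$$
2^r\,\mathrm{vol}\big\{t\in[0,\infty)^r:\|t\|\leq\sqrt N-\sqrt r\big\}
=\frac{\pi^{r/2}(\sqrt N-\sqrt r)^r}{\Gamma(r/2+1)}.
$$
Keeping only the $r$th term of \eqref{eq:hadwiger}, and using Stirling's
formula,
$$
\cR(c\sqrt N\,T_N)\geq r\log\frac{cN}{r^{3/2}}+\frac{3r}2-o(r)
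\geq\big(\tfrac32-o(1)\big)(c^2n)^{1/3}.
$$
The error term does not involve $d$, so \eqref{eq:isolower} completes the proof.
\qed

\subsection{Preliminaries for the proof of Theorem \ref{thm:mixed}}
\label{app:variation}

The next lemma says that, when a polytope is deformed linearly, the changes in
its external angles cancel in \eqref{eq:hadwiger}. Such cancellations go back to
Schl\"afli's formula; compare \citet{cheeger1984}. We give a direct proof.

\begin{lemma}
\label{lem:variation}
Let $K\subseteq\R^N$ be a polytope, and let $G_t$ be a smooth family of symmetric
positive definite matrices. For a face $F$ of $K$ (including $K$ itself), let
$v_t(F)$ and $\gamma_t(F)$ be the volume and external angle of the face
$G_t^{1/2}F$ of $G_t^{1/2}K$. Then $W(t)=\exp\cR(G_t^{1/2}K)$ satisfies
$$
W(t)=\sum_F(2\pi)^{-\dim F/2}\gamma_t(F)\,v_t(F),\qquad
W'(t)=\sum_F(2\pi)^{-\dim F/2}\gamma_t(F)\,\partial_tv_t(F).
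$$
\end{lemma}

\begin{proof}
Write $G=G_t$ and $\dot G=\partial_tG_t$. Let
$D(x)=\min_{a\in K}\half(x-a)^TG(x-a)$, let $\hat a(x)$ be the unique minimizer,
and let $u=x-\hat a(x)$. Substituting $y=G^{1/2}x$ in \eqref{eq:regret} shows that
$W(t)$ is the total mass of the measure
$$
d\mu=(2\pi)^{-N/2}(\det G)^{1/2}e^{-D(x)}\,dx.
$$
Let $\Omega_F$ be the set of $x$ for which $\hat a(x)$ is in the relative
interior of $F$. As noted after \eqref{eq:hadwiger},
$\mu(\Omega_F)=(2\pi)^{-\dim F/2}\gamma_t(F)v_t(F)$. This gives the first
formula.

Since the minimizer is unique, $\partial_tD=\half u^T\dot Gu$ and $\nabla_xD=Gu$.
The map $x\mapsto u$ is Lipschitz, and $e^{-D}$ has Gaussian tails, locally
uniformly in $t$. We may thus differentiate under the integral sign:
$$
W'(t)=\half\int\big(\tr(G^{-1}\dot G)-u^T\dot Gu\big)\,d\mu.
$$
We have $u^T\dot Gu=(G^{-1}\dot Gu)^T\nabla_xD$. Let $S(x)$ be the Jacobian of
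$\hat a$, which exists almost everywhere. Integration by parts gives
$\int u^T\dot Gu\,d\mu=\int\tr(G^{-1}\dot G(I-S))\,d\mu$, and so
$$
W'(t)=\half\int\tr(G^{-1}\dot GS)\,d\mu.
$$
Let the columns of $E$ be an orthonormal basis for the subspace parallel to $F$.
On the convex set $\Omega_F$, the map $\hat a$ is the $G$-orthogonal projection
onto the affine hull of $F$. Hence $S=E(E^TGE)^{-1}E^TG$ almost everywhere on
$\Omega_F$, and there
$$
\half\tr(G^{-1}\dot GS)=\half\tr\big((E^TGE)^{-1}E^T\dot GE\big)
=\partial_t\log\det(E^TG_tE)^{1/2}=\partial_t\log v_t(F).
$$
(For a vertex, $S=0$ and $v_t(F)=1$.) Multiplying by $\mu(\Omega_F)$ and summing
over the faces gives the second formula.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mixed}}
\label{app:mixed}

Both sides are continuous in the Hausdorff metric, so we may assume that the
$A_j$ are polytopes. For $s\in(0,\infty)^d$, let
$K_s=s_1A_1\times\cdots\times s_dA_d\subseteq\R^{nd}$. Define the symmetric
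matrix $G_t$ by
$$
x^TG_tx=(1-t)\sum_{j=1}^d\|x_j\|^2+t\,\bigg\|\sum_{j=1}^dx_j\bigg\|^2,
\qquad x=(x_1,\ldots,x_d)\in\R^{nd}.
$$
It is positive definite for $0\leq t<1$. Let $W_s(t)=\exp\cR(G_t^{1/2}K_s)$ for
$0\leq t\leq1$.

\bigskip\noindent{\bf Differentiating the coefficients.}
The faces of $K_s$ are the products $s_1F_1\times\cdots\times s_dF_d$, where
$F_j$ is a face of $A_j$. Say that $F=F_1\times\cdots\times F_d$ has type
$r=(r_1,\ldots,r_d)$ if $\dim F_j=r_j$ for each $j$. Scaling the factors by $s$
multiplies the volume $v_t(F)$ by $\prod_js_j^{r_j}$. It does not change the
normal cone, so it does not change $\gamma_t(F)$. For $t<1$, Lemma
\ref{lem:variation} therefore gives
$$
W_s(t)=\sum_rc_r(t)\prod_{j=1}^d\Big(\frac{s_j}{\sqrt{2\pi}}\Big)^{r_j},\qquad
c_r(t)=\sum_{F\text{ of type }r}\gamma_t(F)\,v_t(F).
$$
By polynomial interpolation, each $c_r(t)$ is a fixed linear combination of the
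values $W_s(t)$ at finitely many $s$. So $c_r$ is differentiable, and its
derivative is the corresponding coefficient of $W_s'(t)$. The second formula in
Lemma \ref{lem:variation} then yields
\begin{equation}
\label{eq:coef}
c_r'(t)=\sum_{F\text{ of type }r}\gamma_t(F)\,\partial_tv_t(F).
\end{equation}

\bigskip\noindent{\bf Every face shrinks.}
Let the columns of $E_j$ be an orthonormal basis for the subspace parallel to
$F_j$, and let $E$ be block diagonal with blocks $E_j$. Then $E^TG_tE=I+tM$,
where $M$ has off-diagonal blocks $E_j^TE_\ell$ and zero diagonal blocks. The
function $t\mapsto\log\det(I+tM)$ is concave on $[0,1)$, and its derivative at
zero is $\tr(M)=0$. It is therefore nonincreasing, and so is
$v_t(F)=v_0(F)\det(I+tM)^{1/2}$. External angles are nonnegative, so
\eqref{eq:coef} gives $c_r(t)\leq c_r(0)$ for $0\leq t<1$.

\bigskip\noindent{\bf The endpoints.}
At $t=0$, Lemma \ref{lem:rules}(b) and \eqref{eq:hadwiger} give
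$c_r(0)=\prod_jV_{r_j}(A_j)$. As $t\to1$, the set $G_t^{1/2}K_s$ converges in the
Hausdorff metric to $G_1^{1/2}K_s$, which is isometric to $\sum_js_jA_j$. So
$W_s(t)$ converges to \eqref{eq:expand} for each $s$. By interpolation again,
$c_r(t)\to V_{r_1,\ldots,r_d}(A_1,\ldots,A_d)$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

\noindent{\bf Regret for binary responses.}
Fix $n+1$ inputs $x=(x^1,\ldots,x^{n+1})$. Let $A_j\subseteq\R^{n+1}$ be the
component sets on these inputs, and let $A=\sum_jA_j$. Let
$g(u)=\prod_i\sigma'(u^i)$ be the density of independent logistic variables.
Since $(-\log\sigma')''=2\sigma(1-\sigma)\leq1/2$, Assumption A1 holds with
$L=1/2$. Theorems \ref{thm:compare} and \ref{thm:main} give
$\cR_g(A)\leq\sum_j\cR(A_j/\sqrt2)$.

For $y\in\{-1,1\}^{n+1}$, let $O_y$ be the orthant with sign pattern $y$, and
define
$$
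q_x(y)=e^{-\cR_g(A)}\int_{O_y}\sup_{a\in A}g(u-a)\,du.
$$
This is a probability mass function. As
$\int_{O_y}g(u-a)\,du=\prod_i\sigma(y^ia^i)$, for every $y$ and every $a\in A$ we
have
\begin{equation}
\label{eq:binary}
-\log q_x(y)\leq-\sum_{i=1}^{n+1}\log\sigma(y^ia^i)+\sum_{j=1}^d\cR(A_j/\sqrt2).
\end{equation}

\bigskip\noindent{\bf From regret to excess loss.}
We use the transductive form of online-to-batch conversion; see, e.g.,
\citet{qian2024}. For $t=1,\ldots,n+1$, insert the test input in position $t$, to
form $x=(X^1,\ldots,X^{t-1},X,X^t,\ldots,X^n)$. Let $\hat p_t(\cdot\,|\,X)$ be the
conditional law under $q_x$ of the $t$th label, given that the earlier labels are
$Y^1,\ldots,Y^{t-1}$. Let $\hat p$ be the average of the $\hat p_t$.

For each $t$, the reordered $n+1$ pairs are i.i.d.\ from $Q$. By the chain rule,
$\sum_t\E[-\log\hat p_t(Y\,|\,X)]$ therefore equals the expectation of
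$-\log q_x(y)$ over $n+1$ i.i.d.\ pairs. Apply \eqref{eq:binary}, with $a$ given
by any fixed choice of $f_1,\ldots,f_d$, and use the convexity of $-\log$. This
proves \eqref{eq:excess}.

\bigskip\noindent{\bf Bounding one component.}
Let $w=1/(k+1)$. For any finite list of points in $[0,1]$, the logarithm of the
$\delta$-covering number of $\cF_k(1)$ in the empirical $L_2$ norm is at most
$K\delta^{-w}$, where $K$ depends only on $k$. This is due to
\citet{birman1967} and \citet{mammen1991}; we use it in the form stated in
Corollary 1 of \citet{sadhanala2019}.

Put $b=c\sqrt{n+1}$. The set $\cF_j(z)/\sqrt2$ then has Euclidean log covering
number at most $K(b/\epsilon)^w$ at every radius $\epsilon$. Cover it by balls of
radius $\rho=b^{w/(2+w)}$. Apply Lemma \ref{lem:rules}(a) to the cover, and Lemma
\ref{lem:rules}(d) with Dudley's entropy integral to each piece:
$$
\cR\big(\cF_j(z)/\sqrt2\big)\leq K(b/\rho)^w+
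C\sqrt K\int_0^\rho(b/\epsilon)^{w/2}\,d\epsilon+\rho^2/2\leq C'\rho^2,
$$
where $C,C'$ depend only on $k$. Since $\rho^2=(c^2(n+1))^{1/(2k+3)}$, the second
claim follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Fix a smooth nonzero function $\psi$, supported in $(0,1)$, with $|\psi|\leq1$
and $\psi(1-t)=-\psi(t)$. Let $\nu=\int\psi^2$. For a constant $a\in(0,1]$, set
$$
M=\big\lceil(c^2n)^{1/(2k+3)}\big\rceil,\qquad\delta^2=a\min\{M/n,\,1/d\}.
$$
Define $\psi_{j\ell}(x)=\psi(Mx_j-\ell+1)$ for $j\leq d$ and $\ell\leq M$. For
$\omega\in\{-1,1\}^{dM}$, let
$f_\omega=\delta\sum_{j,\ell}\omega_{j\ell}\psi_{j\ell}$. Each component of
$f_\omega$ is bounded by $\delta$, and its $k$th derivative has total variation
$\delta M^{k+1}\TV(\psi^{(k)})$. As $c^2n\geq1$, we have
$\delta^2M^{2k+2}\leq a2^{2k+3}c^2$. So the components lie in $\cF_k(c)$ once $a$
is small enough, depending only on $k$.

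Under $Q_\omega$, let $X$ be uniform on $[0,1]^d$, and let $Y=1$ with conditional
probability $p_\omega(X)=\sigma(f_\omega(X))$. Identify $\hat p$ with the function
$\hat p(1\,|\,\cdot)$. By Pinsker's inequality,
$\mathcal{E}(\hat p,Q_\omega)\geq2\,\E\int(\hat p-p_\omega)^2$.

\bigskip\noindent{\bf Reduction to Hamming loss.}
The $\psi_{j\ell}$ are orthogonal in $L_2([0,1]^d)$, with squared norm $\nu/M$.
Fix $j,\ell$. Let $T=\psi_{j\ell}(X)$, and let $\zeta$ be the sum of the
components of $f_\omega(X)$ other than the $j$th. By the antisymmetry of $\psi$,
the variable $T$ is symmetric, and the law of $\zeta$ does not depend on $\omega$
or $j$. Also, $\zeta$ is independent of $T$, and $\E\zeta^2\leq d\delta^2\leq1$,
so that $|\zeta|\leq2$ with probability at least $3/4$. It follows that
$\int p_\omega\psi_{j\ell}=\omega_{j\ell}\lambda$, where
$$
\lambda=\half\,\E\big[T\big(\sigma(\zeta+\delta T)-\sigma(\zeta-\delta T)\big)\big]
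\geq\tfrac34\,\sigma'(3)\,\delta\nu/M.
$$
Let $\hat\omega_{j\ell}$ be the sign of $\int\hat p\,\psi_{j\ell}$, with ties
broken arbitrarily. Bessel's inequality gives
$$
\int(\hat p-p_\omega)^2\geq\frac{M\lambda^2}{\nu}
\sum_{j,\ell}1\{\hat\omega_{j\ell}\neq\omega_{j\ell}\}.
$$

\bigskip\noindent{\bf Applying Assouad's lemma.}
Bernoulli laws with logits $u,v$ have Kullback--Leibler divergence at most
$(u-v)^2/8$. If $\omega,\omega'$ differ in one coordinate, the laws of the
training samples therefore have divergence at most $n\delta^2\nu/(2M)\leq1/2$,
and total variation distance at most $1/2$. By Assouad's lemma
\citep[Theorem 2.12]{tsybakov2009}, the expected number of wrong signs is at
least $dM/4$ for some $\omega$. For this $\omega$,
$$
\mathcal{E}(\hat p,Q_\omega)\geq\frac{dM^2\lambda^2}{2\nu}\geq
\frac{9\,\sigma'(3)^2\,\nu a}{32}\min\{dM/n,\,1\},
$$
which is the claimed bound. \qed

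\end{document}
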